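\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amsfonts,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\sU}{\mathscr U}
\newcommand{\f}{\varphi}
\newcommand{\e}{\varepsilon}
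\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}

\title{Ergodicity and turnpike properties of mean field control problems without convexity: a classification on the torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider mean field control problems on the torus in which the drift and the diffusion are controlled, and the law of the state enters through an arbitrary continuous running cost. The Hamiltonian is assumed to be smooth, elliptic and not affine, and its Hamilton--Jacobi and cell equations are assumed to be classically solvable. We find all such models for which the turnpike property holds for \emph{every} mean field cost. There are two families. In the first, the drift of a reversible diffusion is controlled at a relative entropy cost. In the second, the diffusion coefficient is controlled and the Hamiltonian is the logarithm of a variational operator, such as the Monge--Amp\`ere operator. In both families, for initial laws with finite storage, the ergodic cost is the value of a static problem, and near-optimal laws spend all but a vanishing fraction of the time near its minimizers. For every other model, there is an open set of mean field costs for which a periodic feedback is strictly better than all controls with convergent laws. The same construction shows that an arbitrarily small Lipschitz perturbation of the cost can make all controls with convergent laws suboptimal in a scalar linear-quadratic problem with control in the diffusion.
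\end{abstract}

\section{Introduction}

\subsection{Finite-horizon mean field control problem}

Let $\T^n=\R^n/\mathbb Z^n$, and let $\cP$ be the set of probability measures on $\T^n$, which is compact for the Wasserstein distance $\cW_1$. We write $\lan g,\mu\ran=\int g\,d\mu$ and identify an absolutely continuous measure with its density. The space of symmetric $n\times n$ matrices is $\mathbb S^n$, and $M:N=\tr(MN)$.

Let $U$ be a Borel subset of a Euclidean space. Let $b$, $\sigma$ and $f$ be Borel functions on $\T^n\times U$, with values in $\R^n$, $\R^{n\times d}$ and $\R$, and let $f$ be bounded below. The state equation is
\begin{equation}\label{eq:state}
dX(t)=b(X(t),u(t))\,dt+\sigma(X(t),u(t))\,dW(t),\qquad X(0)\sim\nu\in\cP .
\end{equation}
Controls are understood in the weak sense. Thus a control consists of a filtered probability space, a $d$-dimensional Brownian motion $W(\cdot)$, a progressively measurable $U$-valued process $u(\cdot)$ and a solution $X(\cdot)$ of \eqref{eq:state}. We require that $\E\int(|b|+|\sigma|^2+|f|)(X(t),u(t))\,dt$ be finite on bounded intervals. The law of $X(t)$ is denoted by $\rho_t$.

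Given a \emph{mean field cost} $F\in C(\cP)$, we set
\begin{equation}\label{eq:cost}
J_T(\nu;u(\cdot))=\int_0^T\big\{\E[f(X(t),u(t))]+F(\rho_t)\big\}\,dt .
\end{equation}
We call $(b,\sigma,f)$ the \emph{model}. It is fixed, while $F$ varies and is subject to no convexity or smallness condition.

\medskip

{\bf Problem (MF)$^T$.} Given $\nu\in\cP$, minimize \eqref{eq:cost} over all controls on $[0,T]$.

\medskip

The infimum is denoted by $V_T(\nu)$. Since it need not be attained, we work with \emph{near-optimal} controls, by which we mean those with $J_T(\nu;u(\cdot))\les V_T(\nu)+1$.

\subsection{Ergodic control problem}

For linear-quadratic (LQ) problems with control in the diffusion, Bayraktar and Jian \cite{BJ25} obtain the long-time behavior of the finite-horizon problem from an ergodic problem. They pose the latter over controls for which the joint law of the state and the control converges as $t\to\infty$, and they propose their verification theorem as a benchmark for general mean field problems. To use this approach beyond the LQ case, one has to know when the convergence requirement is harmless. We therefore consider two ergodic values. Let $\sU$ be the class of controls on $[0,\infty)$ for which $\rho_t$ converges.

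\medskip

{\bf Problem (EC).} Given $\nu\in\cP$, determine
\begin{equation}\label{eq:EC}
c(F):=\inf_{u(\cdot)}\ \limsup_{T\to\infty}\frac1TJ_T(\nu;u(\cdot)),\qquad
c_{\sU}(F):=\inf_{u(\cdot)\in\sU}\ \limsup_{T\to\infty}\frac1TJ_T(\nu;u(\cdot)).
\end{equation}

Clearly $c(F)\les c_{\sU}(F)$. Asking only the law of the state to converge makes our negative results stronger. Our positive results use stationary feedbacks, for which the joint law converges in total variation. The question of this paper is the following.

\medskip

\emph{For which models is $c(F)=c_{\sU}(F)$, with a steady turnpike, whatever the mean field cost $F$?}

\subsection{Turnpike properties}

A problem has the turnpike property if its optimal trajectories spend most of a long horizon near the solutions of a static problem. For stochastic LQ problems, exponential estimates of this kind are due to Sun, Wang and Yong \cite{SWY22}. Mean field versions are proved in \cite{SY24,BJ25}, and with common noise in \cite{BJ26}. For nonlinear mean field problems, most results assume monotonicity or convexity, possibly up to a small defect \cite{CLLP13,CCDE24,WY27}, or they are local \cite{CD25}. See \cite{BCST26} for deterministic dynamics.

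Without convexity the picture changes. Under a dissipativity condition, Fuhrman and Rud\`a \cite{FR25} prove that $V_T-cT$ is bounded for controlled McKean--Vlasov diffusions, but this does not say that the optimal regime is steady. Masoero \cite{Mas19} gave examples, with controlled drift on the torus, in which the ergodic cost is strictly below the static one. Cardaliaguet and Masoero \cite{CM20} developed the corresponding weak KAM theory.

One model is known to behave differently. If the drift of a reversible diffusion is controlled at a relative entropy cost, then the cost splits into a kinetic energy, a Fisher information and a boundary term. Hence motion cannot pay in the long run. The special structure of this model is used in \cite{BCGL20,CC24,CD25}. We know of no earlier result that determines the other models with this property, or that exhibits one in which the diffusion is controlled.

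\subsection{Main contributions and organization of this paper}

We answer the question for models that satisfy two hypotheses, stated in Section \ref{s:static}. Hypothesis (H1) says that the Hamiltonian $H(x,p,M)$ is smooth, elliptic and not affine. Hypothesis (H2) says that the Hamilton--Jacobi and cell equations of a single agent have classical solutions. It is needed only for the positive results.

For a smooth function $\f$, let $H[\f]=H(x,\nabla\f,D^2\f)$, and let $L_\f$ be the generator of the feedback that attains the Hamiltonian. Our main result, Theorem \ref{t:main}, states that the turnpike property holds for every $F$, from some initial law, if and only if there are constants $\kappa\ges0$, $\theta\in\R$ and a positive function $\pi$ such that
\begin{equation}\label{eq:intro_G}
\text{every $L_\f$ is reversible with respect to }\ \pi\exp\big(\kappa H[\f]-\theta\f\big)\,dx .
\end{equation}
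The same condition characterizes the identity $c=c_{\sU}$. Proposition \ref{p:pointwise} converts it into pointwise equations for $H$. When it holds, the conclusions are valid for all initial laws at which an explicit storage function is finite. When it fails, they fail on an open set of costs, for every initial law.

The case $\kappa=0$ is the known model described above. The case $\kappa>0$ is a second family, in which the diffusion is necessarily controlled. For instance, suppose that
\[
dX(t)=\sqrt{2u(t)}\,dW(t),\qquad u(t)\in\mathbb S^n \text{ positive definite},\qquad f(u)=\tr u-n-\log\det u .
\]
Then, for every initial law and every continuous $F$,
\[
c(F)=c_{\sU}(F)=\min_{\mu\in\cP}\Big\{\int\mu\log\mu\,dx+F(\mu)\Big\},
\]
and the minimizers form the turnpike (Example \ref{ex:MA}). In contrast, a control with a quadratic cost that acts linearly on the diffusion, and changes the covariance to first order, never satisfies \eqref{eq:intro_G} (Corollary \ref{c:LQ}). Proposition \ref{p:LQ} exhibits the same obstruction on the real line, for arbitrarily small perturbations of a problem covered by \cite{BJ25}.

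The proof has three steps. A slowly rotating feedback shows that the map from $\f$ to the invariant law of $L_\f$ must be a gradient. This step uses the mechanism of periodic optimal control \cite{BFG73} and adiabatic pumping \cite{SN07}. The central step is a rigidity theorem, which shows that this nonlocal gradient condition forces the local structure \eqref{eq:intro_G}. Finally, the potential of the gradient gives a storage function in the sense of Willems \cite{Wil72}. In the example above, this potential is the Aubin--Mabuchi energy of K\"ahler geometry \cite{Mab86}.

The classification is for the torus, and for coefficients $b,\sigma,f$ that do not depend on the law. Our turnpike estimates are integrated in time, and we do not claim an exponential rate.

Section \ref{s:static} introduces the hypotheses and the static problem. Section \ref{s:ergodic} derives the gradient condition, and Section \ref{s:classification} classifies the models that satisfy it. Section \ref{s:turnpike} proves the turnpike properties and the main theorem. Section \ref{s:examples} contains the examples.

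\section{Hamiltonian and the static problem}\label{s:static}

\subsection{Hamiltonian and stationary feedbacks}

For $(x,p,M)\in\T^n\times\R^n\times\mathbb S^n$, let
\[
H(x,p,M)=\inf_{u\in U}\Big\{b(x,u)\cdot p+\tfrac12\sigma\sigma^\top(x,u):M+f(x,u)\Big\}.
\]
This function is concave in $(p,M)$. It may equal $-\infty$ when the diffusion is controlled, so we work on an open subset $\cO$ of $\T^n\times\R^n\times\mathbb S^n$. We set
\[
\begin{aligned}
\cD&=\big\{\f\in C^\infty(\T^n):\ (x,\nabla\f(x),D^2\f(x))\in\cO\text{ for all }x\big\},\\
\cO'&=\big\{(x,\nabla\f(x),D^2\f(x)):\ x\in\T^n,\ \f\in\cD\big\}.
\end{aligned}
\]

{\bf (H1)} \emph{For each $x$, the section of $\cO$ at $x$ is convex and contains $(0,0)$. On $\cO$, the function $H$ is finite and $C^\infty$, the matrix $H_M$ is positive definite, and the infimum is attained at a Borel function $\hat u(x,p,M)$. The Hessian $H''$ of $H$ in $(p,M)$ does not vanish identically on $\cO'$.}

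\medskip

The last condition only excludes models in which all the feedbacks below have the same generator. The set $\cD$ is convex, contains $0$, and is open for the $C^2$ norm. The set $\cO'$ is open and has convex sections.

For $\f\in\cD$, the \emph{feedback of $\f$} is $u_\f=\hat u(x,\nabla\f,D^2\f)$. By the envelope theorem, its generator and running cost are
\begin{equation}\label{eq:feedback}
L_\f\psi=b_\f\cdot\nabla\psi+a_\f:D^2\psi,\qquad f(x,u_\f(x))=H[\f]-L_\f\f,
\end{equation}
where $b_\f=H_p[\f]$ and $a_\f=H_M[\f]$. Square brackets around a function always indicate evaluation along its derivatives.

We use the following standard facts about elliptic operators with smooth coefficients on $\T^n$. The operator $L_\f$ has a unique invariant probability measure $\mu_\f$. It has a smooth positive density, and the law of the diffusion converges to it exponentially fast in total variation. The equation $L_\f\chi=g-\lan g,\mu_\f\ran$ has a unique smooth solution with $\int\chi\,dx=0$ for each smooth $g$. By the implicit function theorem in H\"older spaces, $\mu_\f$ and $\chi$ depend smoothly on $\f$ and $g$.

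Let $(\cdot,\cdot)_\f$ be the inner product of $L^2(\mu_\f)$, and let $\dagger$ denote the formal adjoint for it. Define
\begin{equation}\label{eq:j}
j_\f=b_\f-\dv a_\f-a_\f\nabla\log\mu_\f .
\end{equation}
Dropping the subscript $\f$, we have $\dv(\mu j)=0$ and
\begin{equation}\label{eq:split}
L=L^0+j\cdot\nabla,\qquad L^\dagger=L^0-j\cdot\nabla,\qquad L^0\psi=\mu^{-1}\dv(\mu a\nabla\psi).
\end{equation}
In particular, $L_\f$ is reversible if and only if $j_\f=0$.

Our second hypothesis concerns equations without any mean field term.

\medskip

{\bf (H2)} \emph{For every $g\in C^\infty(\T^n)$ and $\f_0\in\cD$, the equation
\begin{equation}\label{eq:HJ}
\partial_t\f=H[\f]+g,\qquad \f(0)=\f_0,
\end{equation}
has a smooth solution on $[0,\infty)\times\T^n$ with $\f(t)\in\cD$ for all $t$. Moreover, there is $\f\in\cD$ such that $H[\f]+g$ is constant.}

\subsection{The static problem}

In analogy with the formula of Donsker and Varadhan \cite{DV75}, define
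\begin{equation}\label{eq:I}
I(\mu)=\sup_{\f\in\cD}\lan H[\f],\mu\ran,\qquad c_0(F)=\min_{\mu\in\cP}\{I(\mu)+F(\mu)\}.
\end{equation}
The function $I$ is convex, lower semicontinuous and bounded below. Hence the minimum is attained, on a compact set that we denote by $\cM(F)$.

\begin{lemma}\label{l:static}
Let {\rm(H1)} hold.

{\rm(i)} For $\f\in\cD$, we have $I(\mu_\f)=\lan H[\f],\mu_\f\ran=\lan f(\cdot,u_\f),\mu_\f\ran$.

{\rm(ii)} Let $u_T(\cdot)$ be controls on $[0,T]$ whose laws $\rho^T_t$ satisfy $\frac1T\int_0^T\cW_1(\rho^T_t,\mu)\,dt\to0$ for some $\mu\in\cP$. Then
\[
\liminf_{T\to\infty}\frac1TJ_T(\nu;u_T(\cdot))\ges I(\mu)+F(\mu).
\]
In particular, $c_{\sU}(F)\ges c_0(F)$.
\end{lemma}

\begin{proof}
(i) By concavity, $H[\psi]\les H[\f]+L_\f(\psi-\f)$ for all $\psi\in\cD$. Integrate this inequality and \eqref{eq:feedback} against $\mu_\f$.

(ii) For $\f\in\cD$, It\^o's formula and the definition of $H$ give
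\begin{equation}\label{eq:Ito_static}
\E\int_0^Tf(X(t),u_T(t))\,dt\ges\int_0^T\lan H[\f],\rho^T_t\ran\,dt+\lan\f,\nu-\rho^T_T\ran .
\end{equation}
So the lower limit is at least $\lan H[\f],\mu\ran+F(\mu)$. Take the supremum over $\f$.
\end{proof}

\begin{definition}
The pair $(\nu,F)$ has the \emph{turnpike property} if, for every family of near-optimal controls of Problem (MF)$^T$, with laws $\rho^T_t$, and every open set $\cN\supset\cM(F)$,
\[
\lim_{T\to\infty}\frac1T\big|\{t\in[0,T]:\ \rho^T_t\notin\cN\}\big|=0 .
\]
\end{definition}

\section{Ergodic control problem}\label{s:ergodic}

The response of the invariant law to a change of feedback is described by the linear operator
\[
K_\f\psi=\frac{d}{d\e}\Big|_{\e=0}\log\mu_{\f+\e\psi},\qquad \psi\in C^\infty(\T^n).
\]
In general it is nonlocal. We introduce the following \emph{reciprocity condition}.

\medskip

{\bf (R)} \emph{For all $\f\in\cD$ and $\psi,\chi\in C^\infty(\T^n)$, we have $(K_\f\psi,\chi)_\f=(\psi,K_\f\chi)_\f$.}

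\medskip

It says that the one-form $\psi\mapsto\lan\psi,\mu_\f\ran$ on $\cD$ is closed. If it fails, the controller gains a fixed amount each time a suitable loop of feedbacks is traversed slowly.

\begin{proposition}\label{p:loop}
Let {\rm(H1)} hold, and suppose that {\rm(R)} fails. Then there are a concave $F_0\in C(\cP)$, a number $\delta>0$ and a time-periodic feedback control $u(\cdot)$ such that, for every $\nu\in\cP$ and every $F\in C(\cP)$ with $\|F-F_0\|_\infty\les\delta$,
\begin{equation}\label{eq:gap}
c(F)\les\limsup_{T\to\infty}\frac1TJ_T(\nu;u(\cdot))\les c_0(F)-\delta\les c_{\sU}(F)-\delta .
\end{equation}
Moreover, there is a nonempty open set of costs $F$ for which $(\nu,F)$ does not have the turnpike property, whatever $\nu$ is.
\end{proposition}

\begin{proof}
Choose $\f,\psi_1,\psi_2$ with $(K_\f\psi_1,\psi_2)_\f<(\psi_1,K_\f\psi_2)_\f$. The one-form
\[
\sum_{i=1}^2\lan\psi_i,\mu_{\f+z_1\psi_1+z_2\psi_2}\ran\,dz_i
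\]
has negative curl at $z=0$. By Green's formula, for small $r>0$ the loop $\f_s=\f+r(\psi_1\cos s+\psi_2\sin s)$ lies in $\cD$, and the mean $\Lambda$ of $s\mapsto\lan\dot\f_s,\mu_{\f_s}\ran$ over a period is negative. Here the dot denotes $\partial_s$. Define
\[
F_0(\mu)=-\max_s\,\lan H[\f_s],\mu\ran .
\]
This function is continuous and concave. By \eqref{eq:I}, $I+F_0\ges0$, so $c_0(F_0)\ges0$.

For $\e\in(0,1)$, use the feedback of $\f_{\e t}$ at time $t$. Its generator is smooth and elliptic, so this defines a control for every initial law. By \eqref{eq:feedback} and the definition of $F_0$,
\[
\E[f(X(t),u(t))]+F_0(\rho_t)\les-\lan L_{\f_{\e t}}\f_{\e t},\rho_t\ran
=\e\lan\dot\f_{\e t},\rho_t\ran-\frac d{dt}\lan\f_{\e t},\rho_t\ran .
\]
Let $\chi_s$ be the normalized solution of $L_{\f_s}\chi_s=\dot\f_s-\lan\dot\f_s,\mu_{\f_s}\ran$. It is smooth and periodic in $s$, and
\[
\lan\dot\f_{\e t},\rho_t\ran=\lan\dot\f_{\e t},\mu_{\f_{\e t}}\ran+\frac d{dt}\lan\chi_{\e t},\rho_t\ran-\e\lan\dot\chi_{\e t},\rho_t\ran .
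\]
Therefore, for the cost $F_0$,
\[
\limsup_{T\to\infty}\frac1TJ_T(\nu;u(\cdot))\les\e\Lambda+\e^2\sup_s\|\dot\chi_s\|_\infty=:-3\delta,
\]
and $\delta>0$ if $\e$ is small. Replacing $F_0$ by $F$ changes the average cost and $c_0$ by at most $\delta$ each. Together with Lemma \ref{l:static}(ii), this proves \eqref{eq:gap}.

For the last assertion, let $\mu^*=\mu_{\f_0}$ be the invariant law at the point $s=0$ of the loop. Lemma \ref{l:static}(i) gives $I(\mu^*)=\lan H[\f_0],\mu^*\ran=-F_0(\mu^*)$. Hence $\mu^*\in\cM(F_0)$, and the set
\[
\cN=\{\mu\in\cP:\ \lan H[\f_0],\mu\ran+F_0(\mu)>-\delta/2\}
\]
is an open neighborhood of $\mu^*$. Let $F_1=F_0+\eta\,\cW_1(\cdot,\mu^*)$, with $\eta>0$ so small that $\|F_1-F_0\|_\infty<\delta$. Then $\cM(F_1)=\{\mu^*\}$. For all $F$ close enough to $F_1$, we thus have $\cM(F)\subset\cN$ and $\|F-F_0\|_\infty\les\delta$. If $(\nu,F)$ had the turnpike property, then \eqref{eq:Ito_static} with $\f=\f_0$ would give $\liminf_T V_T(\nu)/T\ges-3\delta/2$. But the periodic feedback gives $\limsup_T V_T(\nu)/T\les-2\delta$.
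\end{proof}

\section{Classification of reciprocal models}\label{s:classification}

In this section we assume only (H1). We prove that (R) is equivalent to the following \emph{Gibbs condition}.

\medskip

{\bf (G)} \emph{There are constants $\kappa\ges0$, $\theta\in\R$ and a positive function $\pi\in C^\infty(\T^n)$ such that, for every $\f\in\cD$, the operator $L_\f$ is symmetric in $L^2(\pi e^{\kappa H[\f]-\theta\f}dx)$.}

\subsection{Identities for principal symbols}

For a differential operator $N=\sum_{|\alpha|\les r}n_\alpha(x)\partial^\alpha$ with smooth real coefficients, let
\[
\sym_rN(x,\xi)=\sum_{|\alpha|=r}n_\alpha(x)\xi^\alpha .
\]
If $N'$ has order at most $s$, then the commutator $[N,N']$ has order at most $r+s-1$, and
\[
\sym_{r+s-1}[N,N']=\{\sym_rN,\sym_sN'\},\qquad \{g,h\}=\nabla_\xi g\cdot\nabla_xh-\nabla_\xi h\cdot\nabla_xg .
\]
We omit the subscript $\f$ when it is fixed. We write $q(x,\xi)=a(x)\xi\cdot\xi=\sym_2L$, and we denote by $\xi\eta\in\mathbb S^n$ the symmetrized tensor product of two vectors. Higher derivatives of $H$ are written as multilinear forms.

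Let $\cA=\cA_\f$ be the differential operator defined by
\[
(\cA\psi,\chi)_\f=-\int_{\T^n}H''[\f]\big((\nabla\psi,D^2\psi),(\nabla\chi,D^2\chi)\big)\,d\mu_\f .
\]
It is symmetric and nonnegative. Its order is at most four, and
\[
\sym_4\cA=-H_{MM}(\xi\xi,\xi\xi)\ges0 .
\]
Differentiating the identity $\lan L_\f\chi,\mu_\f\ran=0$ with respect to $\f$ in the direction $\psi$ gives $(K\psi,L\chi)_\f=(\cA\psi,\chi)_\f$, that is,
\begin{equation}\label{eq:LK}
L^\dagger K=\cA .
\end{equation}
If (R) holds, taking adjoints gives $KL=\cA$. Hence
\begin{equation}\label{eq:intertwine}
L^\dagger\cA=L^\dagger KL=\cA L .
\end{equation}

\begin{lemma}\label{l:bracket}
Let $r\in\{2,4\}$. Let $\cA'$ be a differential operator on $\T^n$ of order at most $r$ with $L^\dagger\cA'=\cA'L$, and let $G=\sym_r\cA'$. Then
\begin{equation}\label{eq:bracket}
\{q,G\}=2(j\cdot\xi)\,G .
\end{equation}
If, in addition, $G=\gamma(x)q^{r/2}$ on $\T^n$, then $\gamma$ is constant and $\gamma j=0$.
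\end{lemma}

\begin{proof}
By \eqref{eq:split}, $[L^0,\cA']=(j\cdot\nabla)\cA'+\cA'(j\cdot\nabla)$. Taking symbols of order $r+1$ gives \eqref{eq:bracket}. If $G=\gamma q^{r/2}$, then $\gamma$ is smooth and \eqref{eq:bracket} reads $a\nabla\gamma=\gamma j$. Since $\dv(\mu j)=0$,
\[
L^\dagger\gamma=\mu^{-1}\dv(\mu\gamma j)-j\cdot\nabla\gamma=0 .
\]
By the strong maximum principle, $\gamma$ is constant. Hence $\gamma j=a\nabla\gamma=0$.
\end{proof}

Identity \eqref{eq:bracket} expresses $j$, which is defined through the invariant law, in terms of derivatives of $\f$ at a single point. This makes the gradient of the response local.

\begin{lemma}\label{l:local}
Let {\rm(R)} hold, and let $r\in\{2,4\}$ be such that every $\cA_\f$, $\f\in\cD$, has order at most $r$. Fix $\f\in\cD$ and $x_0\in\T^n$ with $\sym_r\cA_\f(x_0,\cdot)\not\equiv0$. Then, on a neighborhood of $x_0$, the map $\psi\mapsto\nabla K_\f\psi$ is a differential operator of order at most three.
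\end{lemma}

\begin{proof}
Let $G=\sym_r\cA_\f$. Since $G(x_0,\cdot)$ is a nonzero polynomial, there is a basis $\xi_1,\dots,\xi_n$ of $\R^n$ with $G(x_0,\xi_i)\ne0$ for all $i$. This remains true for $x$ near $x_0$, and when $\f$ is replaced by any $C^2$-close function. For such points and functions, \eqref{eq:intertwine} and \eqref{eq:bracket} give
\[
j(x)\cdot\xi_i=\frac{\{q,G\}(x,\xi_i)}{2G(x,\xi_i)},\qquad i=1,\dots,n .
\]
So $j_\f(x)$ is a smooth function of $x$ and the derivatives of $\f$ at $x$ up to order three. By \eqref{eq:j}, so is $\nabla\log\mu_\f(x)$. Differentiate with respect to $\f$.
\end{proof}

\begin{lemma}\label{l:divcurl}
Let $r\ges2$, and let $K'$ be a linear map on $C^\infty(\T^n)$ such that $\cA'=L^\dagger K'$ is a differential operator of order at most $r$. Suppose that $N=\nabla K'$ is a vector-valued differential operator on an open set $\Omega$. Then $N$ has order at most $r-1$ on $\Omega$, and
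\begin{equation}\label{eq:divcurl}
\sym_{r-1}N=\frac{\sym_r\cA'}{q}\,\xi\qquad\text{for }x\in\Omega,\ \xi\ne0 .
\end{equation}
If $r=2$, then $\sym_2\cA'=\gamma(x)q$ on $\Omega$ for some function $\gamma$.
\end{lemma}

\begin{proof}
Suppose that $N$ has order at most $s$ on $\Omega$, where $s\ges r-1$. Since $\partial_iN_k=\partial_kN_i$, the vector $\sym_sN$ is parallel to $\xi$. By \eqref{eq:split}, $\cA'\psi=\mu^{-1}\dv(\mu aN\psi)-j\cdot N\psi$, so that $\sym_{s+1}\cA'=a\xi\cdot\sym_sN$. Therefore
\[
\sym_sN=q^{-1}(\sym_{s+1}\cA')\,\xi .
\]
The right side vanishes if $s\ges r$. We may thus lower $s$ to $r-1$, which gives \eqref{eq:divcurl}. If $r=2$, then $\xi\mapsto\sym_1N(x,\xi)$ is a linear map for which every nonzero vector is an eigenvector. Hence it is a multiple of the identity.
\end{proof}

The next lemma is the main step. It uses that \eqref{eq:bracket} holds for all $\f$, and so can be differentiated once more.

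\begin{lemma}\label{l:square}
Let {\rm(R)} hold. For every $\f\in\cD$, there is a function $\gamma\ges0$ on $\T^n$ such that $\sym_4\cA_\f=\gamma(x)q^2$.
\end{lemma}

\begin{proof}
Fix $\f$ and a point $x_0$, which we omit from the notation. Let
\[
G(\xi)=-H_{MM}(\xi\xi,\xi\xi),\qquad Z(\xi)=H_{MMM}(\xi\xi,\xi\xi,\xi\xi),\qquad \gamma(\xi)=\frac{G(\xi)}{q(\xi)^2}.
\]
We must show that $\gamma$ is constant on $\R^n\setminus\{0\}$. We may assume that $G\not\equiv0$. By Lemmas \ref{l:local} and \ref{l:divcurl} and by \eqref{eq:LK}, $\nabla K$ is a differential operator near $x_0$, and its third-order symbol at $\eta$ is $G(\eta)\eta/q(\eta)$.

Let $\delta$ denote differentiation with respect to $\f$ in the direction $\psi$. By \eqref{eq:j},
\[
\delta j=\delta b-\dv\delta a-(\delta a)\nabla\log\mu-a\nabla K\psi .
\]
Near $x_0$, this is a differential operator in $\psi$ of order at most three. Only the second and fourth terms contribute to its third-order symbol $Y(\eta)$, and
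\[
Y(\eta)\cdot\xi=-H_{MM}(\eta\eta,\xi\eta)-\frac{G(\eta)}{q(\eta)}\,a\eta\cdot\xi .
\]
Since $\xi\cdot\nabla G(\eta)=-4H_{MM}(\eta\eta,\xi\eta)$ and $\nabla q(\eta)=2a\eta$, we obtain
\begin{equation}\label{eq:Y}
Y=\frac14\nabla G-\frac{G}{2q}\nabla q=\frac{q^2}{4}\nabla\gamma .
\end{equation}
As $\gamma$ is homogeneous of degree zero, $Y(\eta)\cdot\eta=0$.

Now fix $\xi\ne0$ and apply $\delta$ to \eqref{eq:bracket} with $\cA'=\cA_\f$. Both sides become differential operators in $\psi$ of order at most three. On the left, third derivatives of $\psi$ come only from $\nabla_xG$ and $\nabla_xq$. On the right, they come only from $\delta j$. Equating the third-order symbols at $\eta$ gives
\begin{equation}\label{eq:second}
-\big(\eta\cdot\nabla q(\xi)\big)H_{MMM}(\xi\xi,\xi\xi,\eta\eta)-\big(\eta\cdot\nabla G(\xi)\big)H_{MM}(\xi\xi,\eta\eta)=2G(\xi)\,Y(\eta)\cdot\xi .
\end{equation}
For $\eta=\xi$, this says $-2qZ+4G^2=0$. Thus $Z=2G^2/q$ on $\R^n\setminus\{0\}$.

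Next we differentiate \eqref{eq:second} with respect to $\eta$ at $\eta=\xi$, in a direction $\zeta$. A prime denotes the derivative at $\xi$ in that direction. The factors $H_{MMM}(\xi\xi,\xi\xi,\eta\eta)$ and $H_{MM}(\xi\xi,\eta\eta)$ have derivatives $Z'/3$ and $-G'/2$. Using $Z=2G^2/q$, we find that the left side has derivative
\[
-q'Z-\frac23qZ'+3GG'=\frac13G\Big(G'-\frac{2Gq'}{q}\Big)=\frac13Gq^2\gamma' .
\]
Since $Y(\eta)\cdot\xi=Y(\eta)\cdot(\xi-\eta)$, the right side has derivative
\[
-2G\,Y(\xi)\cdot\zeta=-\frac12Gq^2\gamma'
\]
by \eqref{eq:Y}. It follows that $G\gamma'=0$, that is, $(\gamma^2)'=0$, for all $\xi\ne0$ and all $\zeta$. Since $\gamma$ is nonnegative and even, it is constant.
\end{proof}

\subsection{The Gibbs condition}

We will use the following observation three times.

\begin{lemma}\label{l:constant}
Let $\Psi[\f](x)$ be a smooth function of $x$ and finitely many derivatives of $\f$ at $x$. If $\Psi[\f]$ is constant on $\T^n$ for each $\f\in\cD$, then this constant does not depend on $\f$.
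\end{lemma}

\begin{proof}
The derivative of the constant in the direction $\psi$ is linear in $\psi$ and can be computed at any point. Hence it is zero if $\psi$ vanishes on a nonempty open set. Every smooth function is a sum of two such functions, and $\cD$ is convex.
\end{proof}

\begin{theorem}\label{t:rigidity}
Let {\rm(H1)} hold. Then {\rm(R)} and {\rm(G)} are equivalent. When they hold,
\begin{equation}\label{eq:K}
K_\f\psi=\kappa L_\f\psi-\theta\big(\psi-\lan\psi,\mu_\f\ran\big).
\end{equation}
\end{theorem}

\begin{proof}
Suppose that (G) holds. Then $\mu_\f$ is proportional to $\pi e^{\kappa H[\f]-\theta\f}$. Differentiating and using $\lan K_\f\psi,\mu_\f\ran=0$, we get \eqref{eq:K}. As $L_\f$ is symmetric, (R) follows.

Conversely, suppose that (R) holds.

\emph{Step 1: the constant $\kappa$.} By Lemmas \ref{l:square} and \ref{l:bracket}, for each $\f$ the quotient $\sym_4\cA_\f/q^2$ is independent of $(x,\xi)$. By Lemma \ref{l:constant}, it is a constant $\kappa\ges0$ independent of $\f$. Lemma \ref{l:bracket} also gives $\kappa j_\f=0$.

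\emph{Step 2: $j_\f=0$ for all $\f\in\cD$.} Only the case $\kappa=0$ remains. Then $H_{MM}(\xi\xi,\xi\xi)=0$ on $\cO'$ for all $\xi$. Since $H''$ is negative semidefinite, $(0,\xi\xi)$ lies in its kernel. The matrices $\xi\xi$ span $\mathbb S^n$, so
\begin{equation}\label{eq:uncontrolled}
H_{MM}=0,\qquad H_{pM}=0\qquad\text{on }\cO' .
\end{equation}
Thus every $\cA_\f$ has order at most two, with symbol $H_{pp}(\xi,\xi)$. At points where this symbol is nonzero, Lemmas \ref{l:local} and \ref{l:divcurl} show that it equals $\gamma(x)q$. At the other points, the same holds with $\gamma(x)=0$. By Lemmas \ref{l:bracket} and \ref{l:constant}, $\gamma$ is a constant independent of $\f$, and $\gamma j_\f=0$. If $\gamma$ were zero, then $H''$ would vanish on $\cO'$, contrary to (H1). Hence $j_\f=0$.

\emph{Step 3: the constant $\theta$.} We now have $L^\dagger=L$ and $\nabla\log\mu_\f=a_\f^{-1}(b_\f-\dv a_\f)$ for every $\f$. Set
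\[
K'=K-\kappa L,\qquad \cA'=\cA-\kappa L^2=LK' .
\]
Then $\nabla K'$ is a differential operator on all of $\T^n$. Its coefficients at $x$ are smooth functions of $x$ and the derivatives of $\f$ at $x$.

The operator $\cA'$ is symmetric, it commutes with $L$ by \eqref{eq:intertwine}, and $\sym_4\cA'=0$. A third-order symbol changes sign when the adjoint is taken, so $\cA'$ has order at most two. By Lemma \ref{l:divcurl}, there is a function $\theta(x)$ such that $\sym_2\cA'=-\theta q$ and $\nabla K'$ is a first-order operator with symbol $-\theta\xi$. Since $K'1=0$, this means that $\nabla K'\psi=-\theta\nabla\psi$. By Lemmas \ref{l:bracket} and \ref{l:constant}, $\theta$ is a constant independent of $\f$.

We have shown that $K_\f\psi-\kappa L_\f\psi+\theta\psi$ is constant on $\T^n$ for all $\f$ and $\psi$. Integrating along the segment from $0$ to $\f$, we see that
\[
\log\mu_\f-\log\mu_0-\kappa\big(H[\f]-H[0]\big)+\theta\f
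\]
is constant on $\T^n$. Together with Step 2, this proves (G) with $\pi=\mu_0e^{-\kappa H[0]}$.
\end{proof}

Condition (G) can be checked directly on the Hamiltonian.

\begin{proposition}\label{p:pointwise}
Let {\rm(H1)} hold. Then {\rm(G)} holds if and only if $H$ has one of the following two forms on $\cO'$, for some smooth $\pi>0$.

{\rm(a)} For a constant $\theta>0$, a smooth function $h$ and a smooth positive definite matrix $a(x)$,
\[
H(x,p,M)=h(x)+a:M+(\dv a+a\nabla\log\pi)\cdot p-\frac\theta2\,ap\cdot p .
\]

{\rm(b)} For constants $\kappa>0$ and $\theta\in\R$, we have $H=\kappa^{-1}\log(m/\pi)$, where $m(x,p,M)>0$ solves the linear equations
\begin{equation}\label{eq:Helmholtz}
m_{MM}(\xi\xi,\xi\xi)=0\quad(\xi\in\R^n),\qquad
m_{p_i}=\sum_{k}\Big(\partial_{x_k}+\sum_lM_{kl}\partial_{p_l}-\theta p_k\Big)(m_M)_{ik}\quad(1\les i\les n).
\end{equation}
\end{proposition}

\begin{proof}
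The operator $L_\f$ is symmetric in $L^2(w\,dx)$ if and only if
\begin{equation}\label{eq:balance}
wb_\f=\dv(wa_\f).
\end{equation}

Suppose that (G) holds with $\kappa=0$. By \eqref{eq:LK} and \eqref{eq:K}, $\cA=-\theta L$. Hence $\sym_4\cA=0$, which implies \eqref{eq:uncontrolled}. So $H_M=a(x)$ and $H_{pp}=-\theta a$ on $\cO'$, and $\theta>0$ by concavity and (H1). Equation \eqref{eq:balance} now reads $H_p=\dv a+a\nabla\log\pi-\theta ap$, which gives (a). Conversely, (a) implies \eqref{eq:balance} with $w=\pi e^{-\theta\f}$.

Let $\kappa>0$, and put $m=\pi e^{\kappa H}$. With $w=e^{-\theta\f}m[\f]$, equation \eqref{eq:balance} becomes
\[
m_p[\f]=\dv\big(m_M[\f]\big)-\theta\,m_M[\f]\nabla\f .
\]
Expanded, this is the second equation in \eqref{eq:Helmholtz} plus a term linear in $D^3\f$. The third derivatives at a point can be changed arbitrarily by a $C^2$-small perturbation that preserves the lower derivatives at that point. So \eqref{eq:balance} holds for all $\f$ if and only if the second equation holds and the extra term vanishes for all symmetric three-tensors. These tensors are spanned by the cubes $\eta\otimes\eta\otimes\eta$. The last condition therefore says that $m_{MM}(\xi\eta,\eta\eta)=0$ for all $\xi,\eta$, which is equivalent to the first equation in \eqref{eq:Helmholtz}.
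\end{proof}

\begin{remark}
Equations \eqref{eq:Helmholtz} say that $\f\mapsto e^{-\theta\f}m[\f]$ has a symmetric linearization. They are the Helmholtz conditions that characterize Euler--Lagrange operators; see \cite{AD80}. The first one says that $m$ is affine along rank-one directions, as are the minors of $M$. For $n=1$, the general solution is
\[
m=\alpha(x,p)M+\beta(x,p),\qquad \beta_p=\alpha_x-\theta p\,\alpha .
\]
\end{remark}

\section{Verification and turnpike properties}\label{s:turnpike}

\subsection{A verification inequality}

Define the potential $\cE$ and the \emph{storage function} $S$ by
\begin{equation}\label{eq:ES}
\cE(\f)=\int_0^1\lan\f,\mu_{s\f}\ran\,ds,\qquad S(\nu)=\sup_{\f\in\cD}\big\{\cE(\f)-\lan\f,\nu\ran\big\}\in[0,\infty].
\end{equation}
Neither of them depends on $F$.

\begin{lemma}\label{l:potential}
Let {\rm(H1)} and {\rm(G)} hold. Then $\frac d{dt}\cE(\f_t)=\lan\partial_t\f_t,\mu_{\f_t}\ran$ along every smooth path in $\cD$. Moreover, $\cE$ is concave, and $S(\mu_\psi)<\infty$ for every $\psi\in\cD$.
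\end{lemma}

\begin{proof}
By (R),
\[
\partial_t\lan\f_t,\mu_{s\f_t}\ran=\lan\partial_t\f_t,\mu_{s\f_t}\ran+s\,(\partial_t\f_t,K_{s\f_t}\f_t)_{s\f_t}
=\partial_s\big(s\lan\partial_t\f_t,\mu_{s\f_t}\ran\big).
\]
Integrating in $s$ proves the first claim. The second derivative of $\cE$ in the direction $\psi$ is then $(K_\f\psi,\psi)_\f$.

By \eqref{eq:K}, $K$ vanishes on constants, and it multiplies an eigenfunction of $L$ with eigenvalue $\ell<0$ by $\kappa\ell-\theta$. Since $LK=\cA\ges0$, we have $\kappa\ell-\theta\les0$. Expanding in eigenfunctions gives $K\les0$, so $\cE$ is concave. Consequently $\cE(\f)\les\cE(\psi)+\lan\f-\psi,\mu_\psi\ran$, and $S(\mu_\psi)=\cE(\psi)-\lan\psi,\mu_\psi\ran$.
\end{proof}

The next lemma takes the place of the verification identity in \cite{BJ25}. Up to a constant, every flow of laws costs at least the time integral of the static costs of the laws it visits.

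\begin{lemma}\label{l:verification}
Let {\rm(H1)}, {\rm(H2)} and {\rm(G)} hold, and let $S(\nu)<\infty$. For every $T>0$ and every control with initial law $\nu$,
\begin{equation}\label{eq:verification}
\E\int_0^Tf(X(t),u(t))\,dt\ \ges\ \int_0^TI(\rho_t)\,dt-S(\nu).
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi:[0,T]\to\cD$ be a step function. Applying (H2) backward in time on each step, we obtain a continuous, piecewise smooth path $\f(t)\in\cD$ with
\[
-\partial_t\f=H[\f]-H[\psi(t)],\qquad \f(T)=0 .
\]
By It\^o's formula and the definition of $H$,
\[
\E\int_0^Tf(X(t),u(t))\,dt\ges\int_0^T\lan H[\psi(t)],\rho_t\ran\,dt+\lan\f(0),\nu\ran .
\]
By Lemmas \ref{l:potential} and \ref{l:static}(i),
\[
-\frac d{dt}\cE(\f(t))=I(\mu_{\f(t)})-\lan H[\psi(t)],\mu_{\f(t)}\ran\ges0 .
\]
Thus $\cE(\f(0))\ges\cE(0)=0$, and $\lan\f(0),\nu\ran\ges-S(\nu)$ by \eqref{eq:ES}.

Choose a sequence $(\psi_i)$ in $\cD$ such that the functions $H[\psi_i]$ are uniformly dense in $\{H[\psi]:\psi\in\cD\}$. Since $t\mapsto\rho_t$ is continuous, step functions with values in $\{\psi_1,\dots,\psi_k\}$ on finer and finer partitions yield
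\[
\E\int_0^Tf(X(t),u(t))\,dt\ges\int_0^T\max_{i\les k}\lan H[\psi_i],\rho_t\ran\,dt-S(\nu).
\]
Let $k\to\infty$ and use monotone convergence.
\end{proof}

\subsection{Turnpike properties}

We call $F\in C(\cP)$ \emph{regular} if it is Lipschitz for the total variation norm and, for each $\mu\in\cP$, there is $g\in C^\infty(\T^n)$ with
\[
F(\mu+\e(\mu'-\mu))=F(\mu)+\e\lan g,\mu'-\mu\ran+o(\e)\quad\text{as }\e\downarrow0,\qquad\text{for every }\mu'\in\cP .
\]
Pair interactions with smooth kernels are regular. So are $C^1$ functions of finitely many smooth moments. By the Stone--Weierstrass theorem, regular costs are therefore dense in $C(\cP)$.

\begin{theorem}\label{t:turnpike}
Let {\rm(H1)}, {\rm(H2)} and {\rm(G)} hold, and let $S(\nu)<\infty$.

{\rm(i)} For every $F\in C(\cP)$, the pair $(\nu,F)$ has the turnpike property, and
\[
\lim_{T\to\infty}\frac1TV_T(\nu)=c(F)=c_{\sU}(F)=c_0(F).
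\]

{\rm(ii)} Let $F$ be regular. Every element of $\cM(F)$ equals $\mu_\f$ for some $\f\in\cD$, and the feedback $u_\f$ attains both infima in \eqref{eq:EC}. There is a constant $C$, independent of $T$, such that $|V_T(\nu)-c_0(F)T|\les C$ and, for every near-optimal control,
\begin{equation}\label{eq:integral}
\int_0^T\big\{I(\rho_t)+F(\rho_t)-c_0(F)\big\}\,dt\les C .
\end{equation}
In particular, the time spent outside any given neighborhood of $\cM(F)$ is bounded independently of $T$.

{\rm(iii)} Let $F$ be regular and $g\in C^\infty(\T^n;\R^k)$. For Lebesgue-almost every $w\in\R^k$, there are $y^*\in\R^k$ and $C>0$, independent of $T$, such that every near-optimal control for the cost $F_w(\mu)=F(\mu)+w\cdot\lan g,\mu\ran$ satisfies
\[
\int_0^T\big|\E[g(X(t))]-y^*\big|^2dt\les C .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{l:verification}, every control satisfies
\begin{equation}\label{eq:dissipation}
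0\les\int_0^T\big\{I(\rho_t)+F(\rho_t)-c_0(F)\big\}\,dt\les J_T(\nu;u(\cdot))-c_0(F)T+S(\nu).
\end{equation}
By compactness and lower semicontinuity, $I+F-c_0(F)$ has a positive lower bound outside any open set containing $\cM(F)$.

We first prove (ii). Let $\mu^*\in\cM(F)$, and let $g$ be the derivative of $F$ at $\mu^*$. Since $I$ is convex, $\mu^*$ minimizes $I+\lan g,\cdot\ran$. By (H2), there is $\f\in\cD$ such that $H[\f]+g$ equals a constant $\lambda$. Then $I(\mu)+\lan g,\mu\ran\ges\lambda$ for all $\mu$, with equality at $\mu_\f$. Hence $I(\mu^*)=\lan H[\f],\mu^*\ran$, so that $\f$ maximizes $\psi\mapsto\lan H[\psi],\mu^*\ran$. It follows that $\lan L_\f\psi,\mu^*\ran=0$ for all smooth $\psi$, that is, $\mu^*=\mu_\f$.

Under $u_\f$, the law converges to $\mu_\f$ exponentially fast in total variation. By Lemma \ref{l:static}(i) and the Lipschitz property of $F$, this control has cost at most $c_0(F)T+C$. All assertions of (ii) now follow from \eqref{eq:dissipation}.

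For (i), note that $c_{\sU}$ and $c_0$ are $1$-Lipschitz on $C(\cP)$. They agree on regular costs, hence everywhere. By \eqref{eq:dissipation},
\[
c_0(F)\les\liminf_{T\to\infty}\frac{V_T(\nu)}T\les\limsup_{T\to\infty}\frac{V_T(\nu)}T\les c(F)\les c_{\sU}(F)=c_0(F).
\]
For near-optimal controls, the right side of \eqref{eq:dissipation} is thus $o(T)$. This gives the turnpike property.

For (iii), the function $v(w)=c_0(F_w)$ is concave and Lipschitz. By Alexandrov's theorem, for almost every $w$ there are $y^*$ and $C_1$ such that $v(w+z)\ges v(w)+z\cdot y^*-C_1|z|^2$ for small $z$. Since $v$ is Lipschitz, this holds for all $z$ after enlarging $C_1$. Therefore, for every $\mu\in\cP$,
\[
I(\mu)+F_w(\mu)-v(w)\ges\sup_z\big\{v(w+z)-v(w)-z\cdot\lan g,\mu\ran\big\}\ges\frac{|\lan g,\mu\ran-y^*|^2}{4C_1}.
\]
Apply \eqref{eq:integral} to the regular cost $F_w$.
\end{proof}

We can now state the classification.

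\begin{theorem}\label{t:main}
Let {\rm(H1)} and {\rm(H2)} hold. The following statements are equivalent.

{\rm(i)} There is an initial law for which $c(F)=c_{\sU}(F)$ for every $F\in C(\cP)$.

{\rm(ii)} There is an initial law $\nu$ such that $(\nu,F)$ has the turnpike property for every $F\in C(\cP)$.

{\rm(iii)} The reciprocity condition {\rm(R)} holds.

{\rm(iv)} The Gibbs condition {\rm(G)} holds.

{\rm(v)} On $\cO'$, the Hamiltonian has the form {\rm(a)} or {\rm(b)} of Proposition \ref{p:pointwise}.

\smallskip\noindent
If they hold, then the conclusions in {\rm(i)} and {\rm(ii)} hold for every $\nu$ with $S(\nu)<\infty$. If {\rm(v)} fails, then, even without {\rm(H2)}, both conclusions fail on a nonempty open set of costs, for every initial law.
\end{theorem}

\begin{proof}
Statements (iii), (iv) and (v) are equivalent under (H1) by Theorem \ref{t:rigidity} and Proposition \ref{p:pointwise}. If they hold, Theorem \ref{t:turnpike}(i) applies to every $\nu$ with $S(\nu)<\infty$, and such laws exist by Lemma \ref{l:potential}. If they fail, apply Proposition \ref{p:loop}. The open set constructed in its proof lies in the ball where \eqref{eq:gap} holds.
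\end{proof}

Since the failure occurs on an open set, the theorem remains true if (i) and (ii) are required only for polynomials in finitely many smooth moments.

\section{Examples}\label{s:examples}

\subsection{Models with a turnpike for every mean field cost}

We write $\Ent(\mu\,|\,\pi)$ for relative entropy, and $\Ent(\mu)$ when $\pi$ is Lebesgue measure. In each example below, (H1) is immediate from the formula for $H$. The first example is the known model discussed in the introduction.

\begin{example}[Control of the drift]
Let $\pi$ be a smooth positive probability density, and let
\[
dX=(\nabla\log\pi(X)+u)\,dt+\sqrt2\,dW,\qquad f=\tfrac12|u|^2,\qquad u\in\R^n .
\]
Then $H[\f]=\Delta\f+\nabla\log\pi\cdot\nabla\f-\frac12|\nabla\f|^2$, and (G) holds with $(\kappa,\theta)=(0,1)$. The substitution $e^{-\f/2}$ turns the two equations in (H2) into a linear parabolic equation and a principal eigenvalue problem. Hence (H2) holds. Here $\cE(\f)=-\log\lan e^{-\f},\pi\ran$ and $S(\nu)=\Ent(\nu\,|\,\pi)$.
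\end{example}

\begin{example}[Control of the speed]\label{ex:speed}
Let $dX=\sqrt{2u}\,dW$ and $f=u-1-\log u$, with $u\in(0,\infty)$. On $\cO=\{1+\tr M>0\}$,
\[
H[\f]=\log(1+\Delta\f),\qquad L_\f=(1+\Delta\f)^{-1}\Delta,\qquad \mu_\f=1+\Delta\f .
\]
So (G) holds with $(\kappa,\theta)=(1,0)$ and $\pi=1$.

The cell equation is the Poisson equation $1+\Delta\f=e^{-g}/\int e^{-g}dx$. To solve \eqref{eq:HJ}, consider
\[
\partial_tw=e^{g-w}\Delta w,\qquad w(0)=H[\f_0]+g .
\]
The maximum principle bounds $w$, so this equation is uniformly parabolic. The Krylov--Safonov and Schauder estimates \cite{Lie96} give a global smooth solution. Then $\f=\f_0+\int_0^tw\,ds$ satisfies $1+\Delta\f=e^{w-g}$, and hence \eqref{eq:HJ}. This verifies (H2).

Every smooth positive density is some $\mu_\f$, so $I=\Ent$ by the variational formula for entropy. Also $\cE(\f)=\int(\f-\frac12|\nabla\f|^2)\,dx$. Hence $S(\nu)<\infty$ whenever $\nu\in H^{-1}(\T^n)$.
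\end{example}

\begin{example}[Control of the covariance]\label{ex:MA}
Let $U$ be the set of positive definite matrices, and let
\[
dX=\sqrt{2u}\,dW,\qquad f=\tr u-n-\log\det u .
\]
Up to normalization, $f$ is the integrand of Gantert's specific relative entropy \cite{Gan91}. Its connection with Monge--Amp\`ere equations appears, for a different problem, in \cite{BWZ24}. On $\cO=\{I_n+M>0\}$,
\[
H[\f]=\log\det(I_n+D^2\f),\qquad b_\f=0,\qquad a_\f=(I_n+D^2\f)^{-1}.
\]
The cofactor matrix of $I_n+D^2\f$ is divergence free. By \eqref{eq:balance}, (G) holds with $(\kappa,\theta)=(1,0)$ and $\pi=1$, and $\mu_\f=\det(I_n+D^2\f)$.

For (H2), we use Cao's theorem \cite{Cao85}. On a compact K\"ahler manifold with metric $(\omega_{i\bar k})$, and for any smooth real function $h$, the equation
\[
\partial_tv=\log\det(\omega_{i\bar k}+v_{i\bar k})-\log\det(\omega_{i\bar k})+h,\qquad v(0)=0,
\]
has a unique smooth solution for all time, with $(\omega_{i\bar k}+v_{i\bar k})>0$. After its mean is subtracted, $v(t)$ converges smoothly to a K\"ahler potential for which the right side is constant. Apply this on $\mathbb C^n/(\mathbb Z^n+i\mathbb Z^n)$, with $\omega=I_n+D^2\f_0$ and $h=g+H[\f_0]$ regarded as functions of the real part. By uniqueness, $v$ depends only on the real part, so $(v_{i\bar k})=\frac14D^2v$. Then $\f(t)=\f_0+\frac14v(4t)$ solves \eqref{eq:HJ}, and its normalized limit solves the cell equation.

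In particular, every smooth positive density is some $\mu_\f$, and $I=\Ent$. If $\f\in\cD$ attains its maximum at $x_0$, then $\f(x)\ges\f(x_0)-\frac12|x-x_0|^2$. So the oscillation of $\f$ is at most $n/8$, and \eqref{eq:ES} gives $S\les n/8$ on all of $\cP$. Lemma \ref{l:verification} now reads
\[
\E\int_0^T\big(\tr u(t)-n-\log\det u(t)\big)\,dt\ \ges\ \int_0^T\Ent(\rho_t)\,dt-\frac n8 .
\]
Theorem \ref{t:turnpike} holds for every initial law, including Dirac masses, with $c_0(F)=\min(\Ent+F)$.
\end{example}

Both constants in (G) can be nonzero. If one adds to Example \ref{ex:speed} a controlled drift $v\in\R^n$ at cost $|v|^2/(2u)$, then $H[\f]=\log(1+\Delta\f-\frac12|\nabla\f|^2)$. This satisfies \eqref{eq:Helmholtz} with $\kappa=\theta=1$.

\subsection{Linear-quadratic models}

We finally consider controls that act linearly and have a quadratic cost, first on the torus.

\begin{corollary}\label{c:LQ}
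Let $U=\R^k$, let $b$ and $\sigma$ be smooth in $x$ and affine in $u$, and let $f=R(x)u\cdot u$ with $R$ smooth and positive definite. Suppose that $\sigma\sigma^\top(x,0)$ is positive definite for all $x$, and that $\partial_u(\sigma\sigma^\top)(x_0,0)\ne0$ for some $x_0$. Then the conclusions of Proposition \ref{p:loop} hold.
\end{corollary}

\begin{proof}
Let $\cO$ be the product of $\T^n$ and a small ball around $(p,M)=(0,0)$. On $\cO$, the function minimized in the definition of $H$ is a strictly convex quadratic polynomial in $u$, and its minimizer is close to $0$. So $H$ is smooth, elliptic and rational in $(p,M)$. For $N\in\mathbb S^n$,
\[
H_{MM}(x_0,0,0)(N,N)=-\tfrac12R(x_0)^{-1}z\cdot z,\qquad z_i=\tfrac12\partial_{u_i}(\sigma\sigma^\top)(x_0,0):N .
\]
This is nonzero for some $N$. Hence (H1) holds, and form (a) is excluded. In form (b), the function $t\mapsto e^{\kappa H(x_0,0,t\xi\xi)}$ would be affine and nonconstant near $t=0$ for $\xi\ne0$. That is impossible, because $H$ is rational in $t$. Thus (R) fails.
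\end{proof}

The rotating feedback also works on the real line. Consider
\begin{equation}\label{eq:LQ}
dX(t)=u(t)\,dt+(1+u(t))\,dW(t),\qquad X(0)=x\in\R,\qquad f(x,u)=x^2+u^2,
\end{equation}
with controls that are square integrable on bounded intervals. This problem satisfies the positivity and stabilizability assumptions of \cite{BJ25}, so it has an exponential turnpike.

\begin{proposition}\label{p:LQ}
For every $\eta>0$, there is a smooth concave function $\Phi:\R^2\to\R$ with $|\nabla\Phi|\les\eta$ that has the following property. If $\Phi(\E[X(t)],\E[X(t)^2])$ is added to the running cost in \eqref{eq:LQ}, then the average cost of some time-periodic affine feedback is strictly smaller than the infimum of the average costs of all controls whose state laws converge in the $2$-Wasserstein distance.
\end{proposition}

\begin{proof}
For $\f(x)=Px^2+2px$ with $P>0$, we have
\[
u_\f(x)=-\frac{Px+p+P}{1+P},\qquad H[\f](x)=x^2+P-\frac{(Px+p+P)^2}{1+P}.
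\]
The gain $\Theta=-P/(1+P)$ satisfies $2\Theta+\Theta^2<0$. The stationary mean is $\bar x=-1-p/P$. The stationary variance is $\bar v=-(2\Theta+\Theta^2)^{-1}$, which does not depend on $p$. The one-form in the proof of Proposition \ref{p:loop} is thus $(\bar v+\bar x^2)\,dP+2\bar x\,dp$, and its curl is
\[
2\partial_P\bar x-\partial_p(\bar x^2)=-\frac2P\ne0 .
\]
Let $P_*$ be the positive root of $P^2=1+P$. At $(P,p)=(P_*,-P_*)$, the function $H[\f]$ is constant. Let $\f_s$ describe a circle of small radius $r$ around this point, oriented so that the integral of the form is negative. Write $H[\f_s](x)=h_0(s)+h_1(s)x+h_2(s)x^2$, and put
\[
\Phi_0(y_1,y_2)=-\max_s\{h_0(s)+h_1(s)y_1+h_2(s)y_2\}.
\]
This function is concave. Its Lipschitz constant is $O(r)$, and hence at most $\eta$ for small $r$.

Suppose that the laws $\rho_t$ of a control converge to $\rho_\infty$ in the $2$-Wasserstein distance. Then the boundary term in \eqref{eq:Ito_static} is bounded for each $\f_s$. So the average cost with $\Phi_0$ is at least
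\[
\max_s\lan H[\f_s],\rho_\infty\ran+\Phi_0\big(\lan x,\rho_\infty\ran,\lan x^2,\rho_\infty\ran\big)=0 .
\]

Under the feedback of $\f_{\e t}$, the second moment is bounded uniformly in $t$ and $\e$, because $2\Theta+\Theta^2$ stays below a negative constant on the circle. The operator $L_{\f_s}$ acts on quadratic polynomials with eigenvalues $0$, $\Theta$ and $2\Theta+\Theta^2$. Hence the correctors $\chi_s$ can be chosen quadratic in $x$, and smooth and periodic in $s$. The computation in the proof of Proposition \ref{p:loop} therefore applies, and the average cost is negative for small $\e$.

Finally, let $\Phi$ be a mollification of $\Phi_0$. It is concave and $\eta$-Lipschitz, and it can be taken uniformly so close to $\Phi_0$ that the strict inequality persists.
\end{proof}

\end{document}
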